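# The Information Capacity of Linear Dynamical Networks: A Short Proof of the Gramian Formula

Claude

*Autonomous unpublished manuscript*

**One sentence summary:** For stable linear networks with Gaussian packets and white Gaussian readout noise, the capacity formula follows from one orthogonality relation, the chain rule, and data processing.

**Abstract.** A network with memory mixes each packet it carries with the remains of earlier ones. For stable linear dynamics, independent and identically distributed Gaussian packets, and white Gaussian readout noise, Baggio, Rutten, Hennequin and Zampieri expressed the largest attainable information per packet through two Gramians. Here, we give a shorter proof of their formula under the same hypotheses. We write the information about a packet as the information about the network state minus the information about the interference. Both terms come from one explicit Gaussian vector that is independent of the observed trajectory, and the optimality of full power comes from data processing. The proof needs no basis of output waveforms, eigenvalue comparison, or differentiation. A separate example shows that the restriction to Gaussian packets cannot be removed in general.

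## Introduction

Neural circuits, regulatory pathways and power grids all carry signals through units whose activity outlasts the stimulus. To judge such a system as a communication medium, one needs a formula that turns its wiring into a number of bits and accounts for the overlap between successive messages.

Baggio, Rutten, Hennequin and Zampieri provided such a formula as the main theoretical result of [1] (Equation 5 there), and used it to show that non-normal connectivity can counteract readout noise. Related accounts of the framework appear in [2, 3]. The derivation in Supplementary Note 2 of [1] is the simplest one known to us, and it works at the output of the channel. It expands signal, interference and noise in an orthonormal basis of waveforms, computes the covariances of the coefficients, and then eliminates the basis. A second argument, based on Weyl's monotonicity theorem and differentiation of a sum over eigenvalues, shows that the sender may use all the available power.

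The interference-free problem has a longer history. Duncan [4] expressed the information in a signal observed in white noise through a filtering error, but this route requires stochastic calculus and leaves the error to be evaluated. In Bayesian experimental design, the information gained from a linear Gaussian measurement is a well-known log-determinant (see [5] and references therein). The setting of [5], however, has finitely many measurements, whereas our receiver sees a trajectory.

Here, we prove the formula of [1] by working with the state of the network. As in [1], the dynamics are linear and stable, the packets are independent zero-mean Gaussian vectors with a common covariance, and the readout noise is white and Gaussian. We prove the interference-free log-determinant formula in a few lines and apply it twice.

The ideas we combine are classical. The auxiliary vector in our lemma is an elementary case of the complementary models of Weinert and Desai [6]. Subtracting the information about the interference is the chain-rule step used in successive decoding, and simulating a weak channel from a strong one is the usual degradation argument for Gaussian channels [7]. Our contribution is to assemble them into a short and complete proof.

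## Results

### Modelling framework

#### The network channel

Fix $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$ and a transmission window $T>0$. The matrix $A$ is stable, meaning that its eigenvalues lie in the open left half-plane. Following [1], the network obeys

$$
\dot x(t)=Ax(t)+B\sum_{k\in\mathbb Z}u_k\,\delta(t-kT),\qquad y(t)=Cx(t), \tag{1}
$$

where the packets $u_k$ are independent with law $\mathcal N(0,\Sigma)$. Just after the impulse at time $0$, the state is

$$
x_0=Bu_0+v,\qquad v=\sum_{k\ge1}e^{AkT}Bu_{-k}. \tag{2}
$$

All inter-symbol interference is thus contained in the single vector $v$, which is independent of $u_0$.

Until the next impulse, the receiver sees $Ce^{At}x_0$ in white Gaussian noise of intensity $\sigma^2>0$. As usual, this means that it records the path

$$
Y(t)=\int_0^t Ce^{As}x_0\,\mathrm ds+\sigma w(t),\qquad 0\le t\le T, \tag{3}
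$$

where $w$ is a standard Brownian motion in $\mathbb R^p$, independent of the packets.

#### Information metrics

Let $J(\Sigma)=\mathcal I(u_0;Y)$ be the mutual information, in bits, between the current packet and the whole record. For a power budget $P>0$, the information capacity of [1] is

$$
\mathcal C_T=\sup_{\Sigma\succcurlyeq0,\ \operatorname{tr}\Sigma\le P}J(\Sigma). \tag{4}
$$

This metric describes packet-by-packet reception, with interference treated as noise. It is not the operational capacity of a channel with memory.

#### The Gramian formula

Let $\mathcal O$ be the observability Gramian over $[0,T]$, and let $\mathcal W$ be the controllability Gramian of the sampled dynamics, which depends on $\Sigma$ (Materials and Methods).

**Theorem 1 (Capacity formula [1]).** *Let $A$ be stable, let $B$ and $C$ be arbitrary, and let $T,\sigma^2,P>0$. For independent $\mathcal N(0,\Sigma)$ packets with any $\Sigma\succcurlyeq0$,*

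$$
J(\Sigma)=\frac12\log_2\frac{\det(\sigma^2I+\mathcal O\mathcal W)}{\det\big(\sigma^2I+\mathcal O(\mathcal W-B\Sigma B^\top)\big)}. \tag{5}
$$

*Moreover,*

$$
\mathcal C_T=\max_{\Sigma\succcurlyeq0,\ \operatorname{tr}\Sigma=P}J(\Sigma). \tag{6}
$$

The case $P=1$ is Equation 5 of [1]. Any of $\Sigma$, $\mathcal O$ and $\mathcal W$ may be singular. The full proof is in Supplementary Note 1.

### How the two determinants arise

Let $Y_v$ be the record that the receiver would obtain if the current packet were omitted. The chain rule gives

$$
\mathcal I(u_0;Y)=\mathcal I(x_0;Y)-\mathcal I(v;Y_v). \tag{7}
$$

Each term on the right measures what the free response of the network reveals about a Gaussian initial state. The two initial states have covariances $\mathcal W$ and $\mathcal W-B\Sigma B^\top$, and they produce the numerator and denominator of (5).

Equation (6) has an equally direct explanation. Lowering the power scales signal and interference by the same factor. The receiver can reproduce this effect by attenuating its record and adding fresh noise, and doing so cannot create information.

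### Role of Gaussian encodings

The restriction to Gaussian packets is part of the model in [1], and it is needed. There is a stable network with one input and one output for which (6) is below $0.2$ bits, while binary packets within the same power budget deliver more than $0.8$ bits (Supplementary Note 2). The proof of Theorem 1 does not use this example.

## Discussion

We have rederived the capacity formula of [1] without representing the output in coordinates. Our proof shares three things with the original: the Gaussian entropy formula, the identity $\det(I+RS)=\det(I+SR)$, and the comparison of $\Sigma$ with its scalar multiples. The other steps change as follows.

| Derivation in [1] | Present proof |
|---|---|
| Choose an orthonormal basis of waveforms, discard the noise orthogonal to it, and relate the coefficients to $\mathcal O$ | Check that one cross-covariance vanishes |
| Compute signal and interference-plus-noise covariances in that basis | Apply one lemma twice and subtract |
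| Treat $B=I$, then extend to general $B$ | Treat all $B$ at once |
| Symmetrize both determinants, compare eigenvalues by Weyl's theorem, and differentiate | Add independent noise to the record |

The proof also shows where the hypotheses enter. Stability serves only to make the series in (2) converge. Gaussianity of the packets serves to evaluate the two terms of (7), while the comparison between power levels works for any packet distribution. It would be interesting to characterize the networks for which Gaussian packets are optimal among all encodings.

## Materials and Methods

**Gramian matrices.** The Gramians are

$$
\mathcal O=\int_0^Te^{A^\top t}C^\top Ce^{At}\,\mathrm dt,\qquad
\mathcal W=\sum_{k\ge0}e^{AkT}B\Sigma B^\top e^{A^\top kT}.
$$

Since $\|e^{AkT}\|$ decays geometrically, the series in (2) converges in mean square. Its terms are independent and Gaussian, so

$$
x_0\sim\mathcal N(0,\mathcal W),\qquad v\sim\mathcal N(0,\mathcal W-B\Sigma B^\top). \tag{8}
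$$

**Mutual information.** We use two general rules, valid for random vectors and random continuous paths [7, 8]. The *chain rule* is $\mathcal I(X,X';Y)=\mathcal I(X;Y)+\mathcal I(X';Y\mid X)$. The *data-processing inequality* says that $\mathcal I(X;Y)$ cannot increase when either argument is replaced by a function of itself and of noise independent of $(X,Y)$. Applying it in both directions gives

$$
\mathcal I(X;Y)=\mathcal I(f(X);Y) \tag{9}
$$

whenever $Y$ is a function of $f(X)$ and of noise independent of $X$. We also use $\mathcal I(X;Y)=h(X)-h(X\mid Y)$ when these differential entropies are finite, and $h(X)=\frac12\log_2\det(2\pi eK)$ for a Gaussian vector with covariance $K\succ0$.

**White noise.** Integrals of deterministic square-integrable matrix functions against $\mathrm dw$ are jointly Gaussian with mean zero, and

$$
\mathbb E\Big[\Big(\int_0^TF_1\,\mathrm dw\Big)\Big(\int_0^TF_2\,\mathrm dw\Big)^{\!\top}\Big]=\int_0^TF_1F_2^\top\,\mathrm dt. \tag{10}
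$$

For smooth $F$ and a continuous path $Z$, the integral $\int_0^TF\,\mathrm dZ$ is defined by integration by parts, so it is a function of the path alone.

## Supplementary Materials

### Note 1. Proof of the Gramian formula

We begin with the channel without interference.

**Lemma 1 (Information about a Gaussian state).** *Let $G:[0,T]\to\mathbb R^{p\times d}$ be smooth, and put $\Gamma=\int_0^TG^\top G\,\mathrm dt$. Let $z\sim\mathcal N(0,K)$, with $K\succcurlyeq0$, be independent of $w$, and let $Y_z(t)=\int_0^tG(s)z\,\mathrm ds+\sigma w(t)$ on $[0,T]$. Then*

$$
\mathcal I(z;Y_z)=\tfrac12\log_2\det(I+\sigma^{-2}\Gamma K).
$$

*Proof.* We may take $z=K^{1/2}\xi$, with $\xi\sim\mathcal N(0,I)$ independent of $w$. Put $H=\sigma^{-1}GK^{1/2}$ and $Z=Y_z/\sigma$. Then $\mathrm dZ=H\xi\,\mathrm dt+\mathrm dw$, and $\mathcal I(z;Y_z)=\mathcal I(\xi;Z)$ by (9). Consider the vector

$$
r=\xi-\int_0^TH^\top\mathrm dw .
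$$

By (10), its covariance is $M=I+\int_0^TH^\top H\,\mathrm dt\succ0$. In its covariance with $Z(t)$, the contributions of $\xi$ and $w$ cancel:

$$
\mathbb E\big[r\,Z(t)^\top\big]=\int_0^tH^\top\mathrm ds-\int_0^tH^\top\mathrm ds=0,\qquad 0\le t\le T.
$$

Being jointly Gaussian, $r$ and the path $Z$ are therefore independent. Integrating $H^\top$ against $\mathrm dZ$ gives

$$
M\xi=r+\int_0^TH^\top\mathrm dZ .
$$

Thus $M\xi$ has law $\mathcal N(0,M^2)$, while given $Z$ it is a translate of $r\sim\mathcal N(0,M)$. Since $M$ is invertible,

$$
\mathcal I(\xi;Z)=\mathcal I(M\xi;Z)=h(M\xi)-h(r)=\tfrac12\log_2\det M .
$$

Finally, $\det M=\det(I+\sigma^{-2}K^{1/2}\Gamma K^{1/2})=\det(I+\sigma^{-2}\Gamma K)$. ∎

*Proof of Theorem 1.* Take $G(t)=Ce^{At}$, so that $\Gamma=\mathcal O$ and $Y=Y_{x_0}$. By (9) and the chain rule,

$$
\mathcal I(x_0;Y)=\mathcal I(u_0,x_0;Y)=\mathcal I(u_0;Y)+\mathcal I(x_0;Y\mid u_0).
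$$

Given $u_0$, the pair $(x_0,Y)$ is a known translate of $(v,Y_v)$, and the latter pair is independent of $u_0$. Hence the last term equals $\mathcal I(v;Y_v)$, which is finite by Lemma 1. This proves (7). Applying Lemma 1 to the two laws in (8) gives (5).

For (6), let $0\le a\le1$, and let $w'$ be a standard Brownian motion independent of everything else. The path

$$
Y'=\sqrt a\,Y+\sigma\sqrt{1-a}\;w'
$$

is exactly the record (3) produced by the packets $\sqrt a\,u_k$ and the standard Brownian motion $\sqrt a\,w+\sqrt{1-a}\,w'$. By data processing,

$$
J(a\Sigma)=\mathcal I(\sqrt a\,u_0;Y')\le\mathcal I(u_0;Y)=J(\Sigma).
$$

Every covariance allowed in (4) has the form $a\Sigma$ with $\Sigma\succcurlyeq0$, $\operatorname{tr}\Sigma=P$ and $0\le a\le1$. The supremum may therefore be restricted to trace $P$. It is attained because that set is compact and (5) is continuous in $\Sigma$. ∎

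### Note 2. A network that favours binary packets

Non-Gaussian inputs are known to help in some channels where interference is treated as noise [9]. We show that this also happens within the model (1).

**Proposition 1 (The Gaussian restriction is needed).** *Let $m=p=1$, $T=P=1$ and $\sigma=0.1$. There exist $n$ and $(A,B,C)$, with $A$ stable, such that $\mathcal C_T<0.2$, while independent packets uniform on $\{-1,1\}$ give $\mathcal I(u_0;Y)>0.8$.*

*Proof.* Let $g^*$ equal $1$ on $[0,1)$, $2$ on $[1,2)$, and $0$ afterwards. By completeness of the Laguerre functions in $L^2(0,\infty)$, for any $0<\varepsilon\le0.1$ there is a polynomial $q$ such that $g(t)=q(t)e^{-t}$ satisfies $\|g-g^*\|_2\le\varepsilon$. We can write $g(t)=Ce^{At}B$, where $A$ is a Jordan block with eigenvalue $-1$. With $g_k(t)=g(t+k)$, the record is

$$
Y(t)=\sum_{k\ge0}u_{-k}\int_0^tg_k(s)\,\mathrm ds+\sigma w(t).
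$$

First take Gaussian packets of variance $\Sigma\le1$, and put $\rho=\Sigma/\sigma^2\in[0,100]$. The terms with $k\ge2$ are independent additive noise, so deleting them cannot decrease the information about $u_0$. For the remaining channel, use the chain rule as in (7), and apply Lemma 1 with $G=[g_0\ \ g_1]$ and with $G=g_1$. This gives

$$
J(\Sigma)\le\frac12\log_2\frac{\det(I+\rho\Gamma)}{1+\rho\Gamma_{22}},
$$

where $\Gamma$ is the Gram matrix of $g_0,g_1$ on $[0,1]$. As $\varepsilon\to0$, we have $\Gamma\to\left(\begin{smallmatrix}1&2\\2&4\end{smallmatrix}\right)$, so the bound converges uniformly in $\rho\in[0,100]$ to

$$
\frac12\log_2\frac{1+5\rho}{1+4\rho}<\frac12\log_2\frac54<0.17 .
$$

Hence $\mathcal C_T<0.2$ for sufficiently small $\varepsilon$.

Now send binary packets through the same network. Then $Y(1)=u_0+2u_{-1}+\eta$, where independence and the Cauchy–Schwarz inequality give

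$$
\mathbb E\,\eta^2=\sum_{k\ge0}\Big(\int_k^{k+1}(g-g^*)\,\mathrm dt\Big)^2+\sigma^2\le\varepsilon^2+\sigma^2\le0.02 .
$$

The value $u_0+2u_{-1}\in\{-3,-1,1,3\}$ determines $u_0$. Rounding $Y(1)$ to this set therefore recovers $u_0$ whenever $|\eta|<1$, and by Chebyshev's inequality this fails with probability at most $0.02$. Fano's inequality [7] yields $\mathcal I(u_0;Y)\ge1-h_{\mathrm b}(0.02)>0.8$, where $h_{\mathrm b}$ is the binary entropy function. ∎
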